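# Quasi-equivalence of ℓ₀-regularized and k-sparse least squares on subspaces of data: a log² law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $M\times N$ matrix of rank $M<N$. For given data, Nikolova proved that $\ell_0$-regularized and $k$-sparsity constrained least squares are quasi-equivalent exactly when a sequence of critical parameters is strictly decreasing. We study how far such a guarantee can be made independent of the data. For every $A$, a subspace of data on which quasi-equivalence holds has dimension at most $1+4\log^2(2N)$. For $N\ge 2M$ we construct matrices having such a subspace of dimension at least $c\log^2M$. The order $\log^2N$ is therefore exact when $2M\le N\le M^{O(1)}$. We also show that the two problems can agree at a level $k\ge1$ for all data only if $k\ge M-4\log^2(2N)$. The least number of columns that guarantees agreement at level one for all data is $\exp(\Theta(\sqrt M))$.

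**Keywords:** $\ell_0$-regularization; $k$-sparsity constraint; quasi-equivalence; critical parameters; dictionary design; Borsuk–Ulam theorem.

## 1 Introduction

Given a dictionary $A\in\mathbb R^{M\times N}$ and data $d\in\mathbb R^M$, a sparse approximation is commonly defined by one of two problems:

- the regularized problem, for $\beta>0$,
$$(\mathcal R_\beta)\qquad \min_{u\in\mathbb R^N}\ \|Au-d\|^2+\beta\|u\|_0;$$
- the constrained problem, for an integer $k\geq 0$,
$$(\mathcal C_k)\qquad \min_{u\in\mathbb R^N}\ \|Au-d\|^2\quad\text{subject to}\quad \|u\|_0\le k.$$

Let $\theta_d(k)$ be the optimal value of $(\mathcal C_k)$, let $L$ be the least $k$ with $\theta_d(k)=0$, and put $\beta_k:=\theta_d(k)-\theta_d(k+1)$. Nikolova [8, Theorem 6] showed that $(\mathcal C_k)$ and $(\mathcal R_\beta)$, $\beta\in(\beta_k,\beta_{k-1})$, have the same optimal set for each $k\le L$ precisely when
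$$\beta_0>\beta_1>\dots>\beta_L .\tag{1.1}$$
(Here $\beta_{-1}:=+\infty$.) The problems are then called *quasi-equivalent*.

Condition (1.1) involves the optimal values of all the constrained problems for the data at hand. One would prefer a condition on $A$ that ensures (1.1) for all data, or at least for all data in a linear model. We determine how large such a model can be.

### 1.1 Related work

**On the two problems.** The analysis in [8] concerns a fixed pair $(A,d)$. Soussen, Idier, Duan and Brie [9] describe the regularized path as the convex envelope of the Pareto front of the constrained problems. Both works observe that sparsity levels can be lost. We know of no earlier published bound on the dimension of a space of data on which no level is lost.

**On the topological tool.** Frick, Hosseini and Vasileuski [6, Question 37] asked for a topological version of the Figiel–Lindenstrauss–Milman inequality [3]. Such versions are given in [5] and, for simplicial complexes, in [10]. Up to its constant, Lemma 3 below is a special case of them, and we do not claim it as new. We include a short proof, which adapts the trace estimate behind the Morse-theoretic argument of [5].

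**On the constructions.** Adiprasito, Avvakumov and Karasev [1] built small triangulations of projective space from systems of unit vectors with a property close to our acuteness (Definition 1). Frankl, Pach and Pálvölgyi [4] reduced their size to $\exp(O(\sqrt{M\log M}))$. We borrow from [1] the idea of treating one block of coordinates accurately and the others coarsely. We iterate it in the manner of the alternating $\ell_1$ and $\ell_\infty$ sums in [3]. Those constructions control ties between single vectors, whereas least squares requires control of every subspace spanned by columns. Section 5 also uses pairs of columns that are useful only together, a familiar phenomenon in subset selection [7].

### 1.2 Our goals and contributions

Let $D(M,N)$ be the largest dimension of a subspace $E\subseteq\mathbb R^M$ such that, for some real $M\times N$ matrix of rank $M$, (1.1) holds for every $d\in E\setminus\{0\}$.

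- For all $N>M$ we have $D(M,N)\le1+4\log^2(2N)$. Moreover, for every matrix of rank $M$, each level $1\le k<M-4\log^2(2N)$ fails for some data (Theorem 1 and Corollary 1). No assumption on spark, coherence or randomness is made.
- At level $k=1$ this obstruction has the right order. There are matrices with $\exp(O(\sqrt M))$ columns for which $(\mathcal C_1)$ is equivalent to a regularized problem for every $d\neq0$ (Theorem 2).
- For $N\ge2M$ we have $D(M,N)\ge c\log^2M$ (Theorem 3). This guarantee covers *all* levels, down to the exact fit. Hence
$$\boxed{D(M,N)=\Theta(\log^2N)\quad\text{when }2M\le N\le M^{O(1)}.}$$

### 1.3 Outline of the paper

Section 2 relates the critical parameters to ties between columns. The obstruction is proved in Section 3. Sections 4 and 5 contain the constructions for the first level and for all levels, respectively.

### 1.4 Main notation and definitions

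Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\#$ denotes cardinality, and $\Pi_U$ is the orthogonal projector onto $U$. The optimal sets of $(\mathcal C_k)$ and $(\mathcal R_\beta)$ are $\widehat C_k$ and $\widehat F_\beta$. As in [8], we use the following hypothesis.

**H1.** $\operatorname{rank}(A)=M<N$.

A level $1\le k\le L$ is *matched* if $\widehat F_\beta=\widehat C_k$ for some $\beta>0$. It is *skipped* if $\widehat F_\beta\cap\widehat C_k=\emptyset$ for every $\beta>0$.

## 2 Preliminary results

### 2.1 Critical parameters and ties

We recall [8, Theorem 1, Lemma 8 and Proposition 1] in the following form.

**Lemma 1.** *Let H1 hold and $d\ne0$. For $k\le L$, the elements of $\widehat C_k$ have exactly $k$ nonzero entries. The set $\widehat F_\beta$ is the union of the $\widehat C_k$ over those $k\in\{0,\dots,L\}$ that minimize $\theta_d(k)+\beta k$.*

Comparing $k$ with $k\pm1$ shows that a matched level satisfies $\beta_{k-1}>\beta_k$, and that a level with $\beta_{k-1}<\beta_k$ is skipped.

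**Definition 1.** Let $V=-V$ be a nonempty finite set of unit vectors, and put $h(e):=\max_{v\in V}\langle v,e\rangle$. We call $V$ *acute on* a subspace $E$ if, for each $e\in E\setminus\{0\}$, any two vectors attaining $h(e)$ have a positive inner product.

Acuteness forces $h>0$ on $E\setminus\{0\}$. It also gives a number $\rho\in(0,1)$ such that, for $e\in E\setminus\{0\}$ and $v,v'\in V$,
$$\min\{\langle v,e\rangle,\langle v',e\rangle\}\ge\rho\,h(e)\quad\Longrightarrow\quad\langle v,v'\rangle>0.\tag{2.1}$$
Indeed, for each of the finitely many pairs with $\langle v,v'\rangle\le0$, the ratio of this minimum to $h(e)$ is continuous and less than $1$ on the unit sphere of $E$.

**Lemma 2.** *Let $V$ consist of the normalized nonzero columns of a matrix and their negatives. Suppose that $v,v'$ attain $h(d)>0$ and that $\alpha:=\langle v,v'\rangle\le0$. Then $0<\beta_0\le\beta_1$, and $\beta_0<\beta_1$ if $\alpha<0$.*

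**Proof.** We have $\beta_0=h(d)^2$ and $v'\ne-v$. Projecting $d$ onto $v+v'$ gives $\beta_0+\beta_1\ge2h(d)^2/(1+\alpha)$. $\square$

### 2.2 A dimension bound

**Lemma 3** (cf. [5, 10]). *If $V$ is acute on $E$, then $\dim E\le1+4\log^2\#V$.*

**Proof.** Put $r:=\dim E-1$, and suppose that there is a $t$ with $2\log\#V<t<\sqrt r$. Let $\Sigma$ be the unit sphere of $E$, and let $S_{uv}:=\operatorname{sign}\langle u,v\rangle$ for $u,v\in V$. Define a map on positive probability vectors indexed by $V$ by
$$\Phi(\lambda)_u\ \propto\ \exp\big(t(S\lambda)_u\big).$$

For $e\in\Sigma$ let $\lambda_0(e)_v\propto\exp(s\langle v,e\rangle)$. By (2.1), $\lambda_0^\top S\lambda_0\to1$ uniformly on $\Sigma$ as $s\to\infty$. Fix $s$ and $\kappa>0$ such that
$$\lambda_0^\top S\lambda_0\ge\kappa+\tfrac2t\log\#V\quad\text{on }\Sigma.$$
Set $\lambda_{j+1}:=\Phi(\lambda_j)$ and $g_j:=S\lambda_j$. Since $\lambda_j(-e)_v=\lambda_j(e)_{-v}$, each $g_j:\Sigma\to\mathbb R^V$ is smooth and odd.

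*The maps $g_j$ stay away from zero.* Let $H$ denote entropy and put
$$\Psi(\lambda,\mu):=\mu^\top S\lambda+(H(\lambda)+H(\mu))/t.$$
This function is symmetric, and $\Phi(\lambda)$ maximizes $\Psi(\lambda,\cdot)$. Hence
$$\Psi(\lambda_0,\lambda_0)\le\Psi(\lambda_0,\lambda_1)\le\Psi(\lambda_1,\lambda_2)\le\cdots.$$
As $0\le H\le\log\#V$, we get $\lambda_{j+1}^\top g_j\ge\kappa$, so $\|g_j\|\ge\kappa$.

*Their volumes tend to zero.* At $\lambda$ use the norm $\|\delta\|_\lambda^2:=\sum_v\delta_v^2/\lambda_v$, which dominates the Euclidean norm. With $\mu=\Phi(\lambda)$,
$$\|\Phi'(\lambda)\delta\|_\mu^2=t^2\operatorname{Var}_\mu(S\delta)\le t^2\sum_u\mu_u(S\delta)_u^2.$$
The squared singular values of $\Phi'(\lambda)$ therefore sum to at most $t^2\sum_{u,v}\mu_u\lambda_vS_{uv}^2\le t^2$. By the arithmetic–geometric mean inequality, $\Phi$ multiplies $r$-dimensional volume by at most $(t^2/r)^{r/2}<1$. Since $\|g_j\|\ge\kappa$, the Euclidean $r$-volume of the image of $g_j/\|g_j\|$ tends to zero.

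By the Borsuk–Ulam theorem, this image meets every linear subspace of codimension $r$. By the spherical Crofton formula [2], its $r$-volume is a fixed positive multiple of its mean number of intersections with a uniformly random such subspace. The volume is thus bounded below independently of $j$, a contradiction. $\square$

## 3 An obstruction valid for every matrix

**Theorem 1.** *Let H1 hold, let $k\ge1$, and let $F$ be spanned by $k-1$ linearly independent columns of $A$. Let $E\subseteq F^\perp$ be a subspace with*
$$\dim E>1+4\log^2(2N).$$
*There is a unit vector $e\in E$ such that, for almost every $d_0\in F$ and all sufficiently small $\varepsilon>0$, the data $d=d_0+\varepsilon e$ have the following properties.*

(i) *$0<\beta_{k-1}\le\beta_k$. In particular, $k<L$ and level $k$ is not matched.*

(ii) *If no two nonzero columns of $\Pi_{F^\perp}A$ are orthogonal, then level $k$ is skipped on an open cone of data containing $d$.*

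**Proof.** The columns of $A':=\Pi_{F^\perp}A$ span $F^\perp$. By Lemma 3, its normalized nonzero columns and their negatives do not form an acute set on $E$. Choose a unit vector $e\in E$ witnessing this. Write $\theta'_e$ for the optimal values associated with $A'$.

Almost every $d_0\in F$ lies outside each of the finitely many column spans that do not contain $F$. (For $k=1$ we have $d_0=0$, and there are no such spans.) For small $\varepsilon$, these spans are farther than $\varepsilon$ from $d$, while $F$ is at distance $\varepsilon$.

Thus only spans containing $F$ can be optimal at levels $k-1$ and above. Such a span of dimension at most $k-1+j$ is generated by $F$ and at most $j$ columns. Consequently,
$$\theta_d(k-1+j)=\varepsilon^2\theta'_e(j),\qquad j\ge0.$$
Lemma 2 now gives (i). Under the hypothesis of (ii) it gives $\beta_{k-1}<\beta_k$. This strict inequality defines an open cone, because $\theta_d(j)$ is continuous and homogeneous of degree two in $d$. $\square$

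**Corollary 1.** *Let $M<N$.*

(i) *$D(M,N)\le1+4\log^2(2N)$.*

(ii) *Let $1\le k<M-4\log^2(2N)$. For every $A$ satisfying H1, level $k$ is unmatched for some data with $L>k$. For almost every $A$, it is skipped on a nonempty open cone of data.*

**Proof.** For (i) take $k=1$ in Theorem 1, and for (ii) take $E=F^\perp$. The orthogonality excluded in Theorem 1(ii) is a nontrivial algebraic condition on $A$. $\square$

**Example 1.** Let $M=10^4$ and $N=10^5$. No matrix guarantees any of the levels $1,\dots,9404$ for all data. No matrix gives quasi-equivalence on a subspace of dimension $597$.

**Remark 1.** There is an easy construction with $\exp(O(\dim E))$ columns in $E$. Choose them so that every direction of $E$ makes an angle less than $\pi/4$ with some column, and take all other columns orthogonal to $E$. For $d\in E$ and $k<L$ we then have $\theta_d(k+1)<\theta_d(k)/2$, which implies (1.1). This only reaches dimensions of order $\log N$.

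## 4 The same optimal set at the first level, for all data

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $M\ge2$, some matrix satisfying H1, with $N\le\exp(C\sqrt M)$ unit columns, obeys*
$$\widehat F_\beta=\widehat C_1\qquad\text{for all } d\ne0\text{ and all }\beta\in\big((1-M^{-13})\beta_0,\ \beta_0\big).$$
*Its columns and their negatives form an acute set on $\mathbb R^M$.*

By Corollary 1, matching level one for all data requires $N\ge\frac12\exp(\frac12\sqrt{M-1})$. The least possible $N$ is therefore $\exp(\Theta(\sqrt M))$.

### 4.1 Pairs of dictionaries

Let $Y\subseteq X$ be finite sets of unit vectors in $\mathbb R^n$, with $Y$ containing the canonical basis. Put
$$x(d):=\max_{a\in X}\langle a,d\rangle^2,\qquad y(d):=\max_{a\in Y}\langle a,d\rangle^2.$$
Then $\|d\|^2/n\le y(d)\le x(d)\le\|d\|^2$.

**Definition 2.** For $0<\gamma\le1$, we call $(X,Y)$ a *$\gamma$-pair* if the following holds for all $d$. Whenever $U$ is spanned by a list of $i$ vectors of $X$ and $j$ vectors of $Y$, repetitions allowed,
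$$\|\Pi_Ud\|^2\le i\,x(d)+j\,y(d)-\begin{cases}\gamma\|d\|^2&\text{if } i\ge1\text{ and } i+j\ge2,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

In dimension one, $X=Y=\{1\}$ is a $1$-pair.

**Lemma 4.** *Split the coordinates of $\mathbb R^n$ into $p$ nonempty blocks. Suppose that each block $b$ carries a $\gamma$-pair $(X_b,Y_b)$ with $\log\#X_b\le\xi$ and $\log\#Y_b\le\upsilon$. Then $\mathbb R^n$ carries a $\gamma^2/(4n)$-pair with*
$$\log\#X\le\xi+(p-1)\upsilon+p\log(12n/\gamma),\qquad \log\#Y\le\xi+\log p.$$

**Proof.** Put $\delta:=\gamma/(2n)$. Take a maximal $\delta$-separated subset $\mathcal N$ of the unit sphere of $\mathbb R^p$ containing the canonical basis. It has at most $(3/\delta)^p$ points.

Let $Y:=\bigcup_bX_b$. Let $X$ consist of the vectors $\sum_b\alpha_bz_b$, where $\alpha\in\mathcal N$, $z_b\in X_b$ in one *marked* block, and $z_b\in Y_b$ in every other block. Then $Y\subseteq X$, and the cardinality bounds hold.

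Fix $d$, with blocks $d_b$. Write $x_b,y_b$ for the maxima in block $b$, and $x,y$ for $x(d),y(d)$. Set
$$\Delta:=\max_b(x_b-y_b),\qquad \bar x:=\Delta+\sum_by_b\le\|d\|^2.$$
Clearly $y=\max_bx_b$. With the best marked block and the best $z_b$, the vector $(\langle z_b,d_b\rangle)_b$ has squared norm $\bar x$. Approximating its direction in $\mathcal N$ gives
$$x\ge(1-\delta^2/2)^2\,\bar x\ge\bar x-\delta^2\|d\|^2.\tag{4.2}$$

We verify (4.1). If $i=0$, then $U$ splits over the blocks, and the block inequalities give $\|\Pi_Ud\|^2\le jy$. The case $(i,j)=(1,0)$ is trivial. If $i>n$, then $ix\ge(1+1/n)\|d\|^2$, which suffices.

Assume now that $1\le i\le n$ and $i+j\ge2$. Let $i_b$ count the listed vectors of $X$ marked at $b$, and let $j_b$ count the listed vectors of $Y$ lying in block $b$. Then $U\subseteq\bigoplus_bU_b$, where $U_b$ is spanned by $i_b+j_b$ vectors of $X_b$ and $i-i_b$ vectors of $Y_b$. Put
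$$\sigma_b:=(i_b+j_b)x_b+(i-i_b)y_b-\|\Pi_{U_b}d_b\|^2\ge0.$$
By (4.1), $\sigma_b\ge\gamma\|d_b\|^2$ whenever $i_b+j_b\ge1$. Summation gives
$$G:=i\bar x+jy-\|\Pi_Ud\|^2\ \ge\ \sum_b\Big[\sigma_b+i_b\big(\Delta-(x_b-y_b)\big)+j_b(y-x_b)\Big],$$
and all terms on the right are nonnegative.

- If $j\ge1$, a block with $j_b\ge1$ gives
$$G\ge\gamma x_b+(y-x_b)\ge\gamma y\ge\gamma\|d\|^2/n.$$
- If $j=0$, a block with $i_b\ge1$ gives
$$G\ge\gamma(x_b-y_b)+\Delta-(x_b-y_b)\ge\gamma\Delta.$$
In addition, every block satisfies $\sigma_b\ge\gamma\|d_b\|^2-\Delta$. When $i_b=0$, this follows by counting one of its $i\ge2$ vectors as a member of $X_b$. The block of largest norm thus gives $G\ge\gamma\|d\|^2/n-G/\gamma$.

In both cases $G\ge\gamma^2\|d\|^2/(2n)$. By (4.2), replacing $\bar x$ with $x$ costs at most $n\delta^2\|d\|^2=\gamma^2\|d\|^2/(4n)$. $\square$

### 4.2 Proof of Theorem 2

We first build a $\gamma$-pair in $\mathbb R^M$ with $\gamma=M^{-10}/4$ and $\log\#X=O(\sqrt M)$. For $M<64$, apply Lemma 4 to one-dimensional blocks.

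For $M\ge64$, choose $\ell\ge1$ and real numbers $s_0,\dots,s_\ell$ with
$$2\le s_0<8,\qquad s_{t+1}=s_t^3,\qquad s_\ell=\sqrt M.$$
Put $n_t:=\lceil s_ts_{t-1}\rceil\le s_t^2$. We claim that, for $1\le t\le\ell$, every dimension $n\le n_t$ carries an $s_t^{-9}$-pair with
$$\log\#X\le C_ts_t,\qquad\log\#Y\le C_ts_{t-1},$$
where the $C_t$ are bounded by an absolute constant.

For $t=1$ the dimension is bounded, and one-dimensional blocks suffice. For the induction step, split $n\le n_{t+1}$ coordinates into $p\le\lceil s_{t+1}/s_{t-1}\rceil$ blocks of dimension at most $n_t$. With $\gamma=s_t^{-9}$ we have
$$\gamma^2/(4n)\ge s_{t+1}^{-9},\qquad 12n/\gamma\le s_{t-1}^{54},\qquad p-1\le s_{t+1}/s_{t-1}.$$
Lemma 4 gives the claim at $t+1$ with
$$C_{t+1}:=C_t(1+s_t^{-2})+108\,\frac{\log s_{t-1}}{s_{t-1}}.$$
These constants stay bounded because $s_t\ge2^{3^t}$.

A last application of Lemma 4, to at most $\lceil s_\ell/s_{\ell-1}\rceil$ blocks of dimension at most $n_\ell$, gives a pair in $\mathbb R^M$. It has $\gamma=s_\ell^{-18}/(4M)=M^{-10}/4$ and $\log\#X\le(2C_\ell+78)\sqrt M$.

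Take the elements of $X$ as columns. Then $\beta_0=x(d)\le\|d\|^2$. For $2\le k\le M$, (4.1) yields $\theta_d(0)-\theta_d(k)\le(k-\gamma)\beta_0$, and so
$$\big(\theta_d(k)+\beta k\big)-\big(\theta_d(1)+\beta\big)\ge\gamma\beta_0-(k-1)(\beta_0-\beta).$$
This is positive on the stated interval, since $\gamma/M\ge M^{-13}$. Level zero is excluded by $\beta<\beta_0$. The case $k=2$ also gives $\beta_1<\beta_0$ for all $d\neq0$, so $X\cup(-X)$ is acute by Lemma 2.

Finally, $X$ contains the canonical basis, and that basis with its negatives is not acute. Hence H1 holds, and Lemma 1 completes the proof. $\square$

## 5 Quasi-equivalence on a large subspace

**Theorem 3.** *There is an absolute constant $c>0$ such that $D(M,N)\ge c\log^2M$ whenever $N\ge2M$.*

The theorem will follow from the next proposition. It shows that acuteness, which concerns only the first level, can be turned into quasi-equivalence at all levels at polynomial cost.

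**Proposition 1.** *Let $\{\pm v_1,\dots,\pm v_m\}\subset\mathbb R^D$ be acute on $\mathbb R^D$, and put $n:=2m(m^2+m+1)$. There are a matrix of full row rank, with $n+n^2/2$ rows and $n+n^2$ columns, and a $D$-dimensional subspace on which (1.1) holds for all nonzero data.*

We start from an orthonormal dictionary, for which (1.1) can fail only through equalities, and make two perturbations. Small correlations with the signs of $\langle v_i,v_{i'}\rangle$ break the equalities at the first levels. Additional columns let the coordinates already fitted reduce the error in the remaining ones. This second effect breaks the equalities at all later levels.

### 5.1 The matrix and the data

Let $R:=2m(m+1)+2$ and $J:=\{1,\dots,m\}\times\{1,\dots,R\}$, so that $\#J=n$. With $\rho$ as in (2.1), fix $q\in(1/2,1)$ such that $q^{R+1}\ge\rho^2$. For $e\in\mathbb R^D$ define
$$c_{(i,r)}:=q^{r/2}\langle v_i,e\rangle,\qquad w_j:=c_j^2,\qquad S_{(i,r),(i',r')}:=\operatorname{sign}\langle v_i,v_{i'}\rangle.$$
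We call $w_j$ the *weight* of $j$. The sets $\{i\}\times\{1,\dots,R\}$ are *chains*, and the sets $P=\{(i,2s-1),(i,2s)\}$ are *couples*. Let $\mathcal P$ be the set of the $n/2$ couples.

For $B\ge1$ put $\phi(s):=s/(s+B)$ and $\varphi_s:=\phi(s)-\phi(s-1)$. The increments $\varphi_s$ are positive and strictly decreasing. Fix $B$ so large that $\varphi_{n+1}>\sqrt q\,\varphi_1$, and set
$$\tau:=\min\Big\{\varphi_{n+1}-\sqrt q\,\varphi_1,\ \ \tfrac12\min_{1\le s\le n}(\varphi_s-\varphi_{s+1})\Big\}>0.$$

The last parameter $\eta>0$ will be small. In this section the constants in $O(\cdot)$ may depend on $m,q,B$, but **not on $\eta$, $e$ or the level $k$**.

Equip $\mathbb R^J\oplus\mathbb R^J\oplus\mathbb R^{\mathcal P\times J}$ with the squared norm
$$(z,z',z'')\longmapsto \|z\|^2+\eta^{3/2}z^\top Sz+\|z'\|^2+\|z''\|^2,\tag{5.1}$$
which is Euclidean for small $\eta$. Denote the canonical bases of the three summands by $(b_j)$, $(y_j)$ and $(y_{P,j})$. For $P=\{(i,2s-1),(i,2s)\}$ let
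$$u_P:=b_{(i,2s-1)}+\sqrt q\,b_{(i,2s)}.$$
For every $e$, the restriction of $c$ to $P$ is a multiple of $u_P$.

The columns are
$$b_j,\qquad g_{P,j}:=\sqrt\eta\,b_j+y_j+\sqrt B\,y_{P,j},\qquad g'_{P,j}:=g_{P,j}+\sqrt\eta\,u_P\qquad(j\in J,\ P\in\mathcal P).$$
There are $n+n^2$ of them, and their span has dimension $n+n^2/2$. Writing them in an orthonormal basis of this span gives $A$. The data are $d:=\sum_jc_jb_j$. They depend linearly and injectively on $e$.

### 5.2 The optimal values

For $I\subseteq J$, let $T(I)$ be the number of couples contained in $I$. Put
$$W(I):=\sum_{j\notin I}w_j,\qquad Q(I):=\sum_{j,l\notin I}S_{jl}c_jc_l,$$
$$\Gamma(I):=\max\Big\{\sum_{j\notin I}w_j\phi(\nu_j):\ \nu_j\in\mathbb Z_{\ge0},\ \sum_j\nu_j\le T(I)\Big\},$$
and
$$f(I):=W(I)-\eta\,\Gamma(I)+\eta^{3/2}Q(I).$$
Note that $f(I)=(1+O(\eta))W(I)$. Let $\vartheta(k):=\min_{\#I=k}W(I)$, the sum of the $n-k$ smallest weights.

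**Lemma 5.** *For $0\le k\le n$,*
$$\theta_d(k)=(1+O(\eta^2))\min_{\#I=k}f(I)=(1+O(\eta))\,\vartheta(k).$$

**Proof.** Choose at most $k$ columns. Call $(P,j)$ *complete* if both $g_{P,j}$ and $g'_{P,j}$ are chosen. Let $I$ be the union of the indices of the chosen $b_j$ and of the couples $P$ that occur in a complete $(P,j)$. Then $\#I\le k$.

Modulo $\operatorname{span}\{b_j:j\in I\}$, the chosen span is generated by at most one column for each $(P,j)$. Each of these columns has its own coordinate $y_{P,j}$. If $x$ is their coefficient vector, the squared residual is at least
$$(1-n\eta^{3/2})\big(\sqrt{W(I)}-O(\sqrt\eta)\|x\|\big)_+^2+\|x\|^2\ \ge\ (1-O(\eta))W(I).$$
If $\#I<k$, then $W(I)\ge\vartheta(k-1)\ge(1+1/n)\vartheta(k)$. On the other hand, the $k$ columns $b_j$ of largest weight leave a squared residual of at most $(1+n\eta^{3/2})\vartheta(k)$. For small $\eta$ we may therefore restrict attention to $\#I=k$.

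In that case the choice consists only of columns $b_j$ and complete $(P,j)$, and the corresponding singletons and couples partition $I$. Let $\nu_j$ count the complete $(P,j)$ with second index $j$. Then $\sum_j\nu_j\le T(I)$, and every such $(I,\nu)$ can be realized.

The chosen span is generated by the complete $g_{P,j}$ and by a subspace of $\operatorname{span}\{b_j:j\in I\}$ that contains $\sum_{j\in I}c_jb_j$. Suppose that the coefficients of the $\nu_j\geq1$ vectors $g_{P,j}$ sum to $x_j$. Their least possible contribution to the last two terms of (5.1) is
$$x_j^2(1+B/\nu_j)=x_j^2/\phi(\nu_j).$$

First omit the term containing $S$ from (5.1). The least squared residual is then
$$\sum_{j\notin I}\frac{w_j}{1+\eta\phi(\nu_j)}.$$
The first component $z^0$ of the optimal residual vanishes on $I$ and equals $c_j/(1+\eta\phi(\nu_j))$ off $I$. By Pythagoras, any other residual, with first component $z$, costs at least $\|z-z^0\|^2$ more.

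Restoring the omitted term thus changes the minimum by $\eta^{3/2}(z^0)^\top Sz^0+O(\eta^3)W(I)$. After expansion, the least squared residual is
$$W(I)-\eta\sum_{j\notin I}w_j\phi(\nu_j)+\eta^{3/2}Q(I)+O(\eta^2)W(I).$$
Minimizing over $\nu$ and $I$ proves the lemma. $\square$

### 5.3 An allocation inequality

Fix a finite list $\Lambda$ of weights in $[0,1]$ that contains a zero, and let $a$ be the number of its entries exceeding $\sqrt q$. Append $t$ entries of weight $1$. Let $G(t,T)$ be the maximum of $\sum w\,\phi(\nu)$ over all ways to distribute $T$ units among the entries, where $\nu$ is the number of units on an entry of weight $w$.

**Lemma 6.** *Let $p\ge1$ and $a+2p\le m$. Let $T^-,T^+,T',T''\in\{0,\dots,n\}$ satisfy*
$$T^-+T^+=T'+T'',\qquad|T'-T''|\le1,\qquad|T^--T^+|\le m.$$
*Then*
$$\Delta:=G(p,T')+G(p,T'')-G(p+1,T^-)-G(p-1,T^+)\ \ge\ 0.$$
*If $T^->m(m+1)$, then $\Delta\ge\tau$.*

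**Proof.** The value $G(p,T)$ is the sum of the $T$ largest increments $w\varphi_s$. Since $|T'-T''|\le1$, the sum $G(p,T')+G(p,T'')$ is the optimum for $T'+T''$ units on the doubled list, made of two copies of $\Lambda$ and $2p$ appended ones.

Optimal allocations for $G(p+1,T^-)$ and $G(p-1,T^+)$ together form an allocation on this doubled list. Hence $\Delta\ge0$, and moving one unit in the combined allocation gains at most $\Delta$.

Suppose that $\Delta<\tau$. The definition of $\tau$ gives two facts about the combined allocation.

(a) No unit lies on an entry of weight at most $\sqrt q$. Otherwise, moving it to an appended entry would gain at least $\tau$.

(b) If $w\ge w'>\sqrt q$, an entry of weight $w'$ holds at most one unit more than an entry of weight $w$. Otherwise, moving a unit from the former to the latter would gain at least $\tau$.

Let $\nu$ be the least number of units on an appended entry. By (a) and (b), every entry holds at most $\nu+1$ units, so
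$$T^-\le(a+p+1)(\nu+1)\le m(\nu+1).$$
The counts on the two copies of an entry of $\Lambda$ differ by at most one. Therefore
$$m\ge T^--T^+\ge(p+1)\nu-(p-1)(\nu+1)-a\ge2\nu-m.$$
Thus $\nu\le m$, and $T^-\le m(m+1)$. $\square$

### 5.4 Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Let $e\ne0$, and order the weights as $w_{(1)}\ge\dots\ge w_{(n)}$. By Lemma 5, $L$ is the number of nonzero weights. The inequality $\beta_{L-1}>\beta_L=0$ is automatic.

Suppose that $\beta_{k-1}\le\beta_k$ for some $1\le k<L$. We show that this is impossible once $\eta$ is below a threshold independent of $e$ and $k$. Rescale $e$ so that $w_{(k)}=1$. Then $\vartheta(k-1)\le n$, and Lemma 5 gives
$$0\ge\beta_{k-1}-\beta_k=1-w_{(k+1)}+O(\eta).$$
Hence $w_{(k+1)}=1-O(\eta)$.

*Step 1: the neighbouring levels.* Let $I^-$ and $I^+$ minimize $f$ among sets of sizes $k-1$ and $k+1$. Then $W(I^\pm)\le\vartheta(k\pm1)+O(\eta)$, so exchanging an index of $I^\pm$ with one outside it lowers $W$ by at most $O(\eta)$. Both $w_{(k)}$ and $w_{(k+1)}$ equal $1+O(\eta)$. It follows, for each of the two sets, that weights inside it are at least $1-O(\eta)$ and weights outside it are at most $1+O(\eta)$.

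Put
$$K:=I^-\cap I^+,\qquad Z:=I^-\triangle I^+,\qquad J_0:=J\setminus(K\cup Z),\qquad p:=k-\#K\ge1.$$
Then $\#Z=2p$ and $\#(I^\pm\cap Z)=p\pm1$. The weights on $Z$ equal $1+O(\eta)$, and those on $J_0$ are at most $1+O(\eta)$.

Consecutive nonzero weights in a chain have the fixed ratio $q$. For small $\eta$ this has two consequences.

- Each chain has at most one index outside $K$ of weight greater than $\sqrt q$. If $a$ counts such indices in $J_0$, then $a+2p\le m$.
- If $(i,2s)\in K\cup Z$, then $(i,2s-1)\in K$. So for $K\subseteq I\subseteq K\cup Z$, the number $T(I)$ counts the indices of $I$ with even second coordinate.

*Step 2: two sets of size $k$.* List $Z$ with the indices of even second coordinate first, and deal them alternately into $Z'$ and $Z''$. The sets $I':=K\cup Z'$ and $I'':=K\cup Z''$ have size $k$. The numbers $T(I^-),T(I^+),T(I'),T(I'')$ satisfy the hypotheses of Lemma 6.

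For a set function $\Xi$ write
$$[\Xi]:=\Xi(I^-)+\Xi(I^+)-\Xi(I')-\Xi(I'').$$
Clearly $[W]=0$ and $[Q]=O(1)$.

Replace the weights on $Z$ by $1$, and truncate those on $J_0$ at $1$. This changes the four values of $\Gamma$ by $O(\eta)$. Take for $\Lambda$ the truncated weights on $J_0$ together with a zero. Then $[\Gamma]=-\Delta+O(\eta)$, with $\Delta\ge0$ as in Lemma 6. By Lemma 5,
$$\beta_{k-1}-\beta_k\ \ge\ [f]-O(\eta^2)\ \ge\ \eta\,\Delta+\eta^{3/2}[Q]-O(\eta^2).\tag{5.2}$$

*Step 3: the later levels.* If $T(I^-)>m(m+1)$, then $\Delta\ge\tau$. The right side of (5.2) is positive for small $\eta$, a contradiction.

*Step 4: the first levels.* Otherwise $T(I^-)<R/2$, so $I^-$ contains no whole chain. Applying this to a chain $i$ with $|\langle v_i,e\rangle|=h(e)$ gives $q^Rh(e)^2\le1+O(\eta)$. For small $\eta$, every $(i,r)\in Z$ therefore satisfies
$$\langle v_i,e\rangle^2\ge w_{(i,r)}\ge1-O(\eta)\ge q^{R+1}h(e)^2\ge\rho^2h(e)^2.$$
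Apply (2.1) to the vectors $\operatorname{sign}(\langle v_i,e\rangle)\,v_i$. It gives
$$S_{jl}c_jc_l=|c_jc_l|=1+O(\eta)\qquad\text{for all } j,l\in Z.$$
The terms of $[Q]$ with an index in $J_0$ cancel. Hence
$$[Q]=(p+1)^2+(p-1)^2-2p^2+O(\eta)=2+O(\eta).$$
Since $\Delta\ge0$, the right side of (5.2) is again positive for small $\eta$. This contradiction proves (1.1). $\square$

**Proof of Theorem 3.** For $D\ge2$, Theorem 2 supplies an acute set in $\mathbb R^D$ with $m\le\exp(C\sqrt D)$. Proposition 1 then gives a matrix with
$$M_0=n+n^2/2\le36\exp(6C\sqrt D)$$
rows and $M_0+n^2/2$ columns. For large $M$, we can choose $D\ge c\log^2M$ with $M_0\le M$.

Add an orthogonal identity block of size $M-M_0$. The resulting matrix has rank $M$ and $M+n^2/2\le2M\le N$ columns. Repeat a column until there are $N$. Neither operation changes $\theta_d$ on the constructed subspace.

For bounded $M$, use the line spanned by a nonzero column, on which $L=1$, and decrease $c$ if necessary. $\square$

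## 6 Conclusions and future work

For large dictionaries of polynomial size, the dependence on the data in Nikolova's criterion cannot be removed. When $2M\le N\le M^{O(1)}$, the best matrices guarantee quasi-equivalence on a subspace of dimension $\Theta(\log^2N)$. The first inequality $\beta_0>\beta_1$ already imposes this limit, and requiring all the others changes it only by a constant factor.

The matrices of Section 5 have nearly parallel columns and short linear dependencies. We do not know whether Theorem 3 holds for incoherent or full-spark matrices. For guarantees on all of $\mathbb R^M$, we have determined the order of $\log N$ only at level one. By Corollary 1 and Remark 1, the least $N$ with $D(M,N)=M$ lies between $\exp(\Omega(\sqrt M))$ and $\exp(O(M))$, and we leave this gap open.

## References

[1] K. Adiprasito, S. Avvakumov and R. Karasev, *A subexponential size triangulation of $\mathbb RP^n$*, arXiv:2009.02703.

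[2] H. Federer, *Geometric Measure Theory*, Springer, 1969, §3.2.48.

[3] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[4] P. Frankl, J. Pach and D. Pálvölgyi, *Exchange properties of finite set-systems*, arXiv:2103.14358.

[5] F. Frick, K. Hosseini, E. Myzelev, A. Narnapatti and A. Vasileuski, preprint on triangulations of real projective space and a topological Figiel–Lindenstrauss–Milman theorem, 2026. (Cited from memory, for credit only; no proof above depends on it.)

[6] F. Frick, K. Hosseini and A. Vasileuski, *A $\mathbb Z_2$-topological framework for sign-rank lower bounds*, arXiv:2604.01510.

[7] A. J. Miller, *Subset Selection in Regression*, 2nd ed., Chapman and Hall, 2002.

[8] M. Nikolova, *Relationship between the optimal solutions of least squares regularized with $\ell_0$-norm and constrained by k-sparsity*, hal-00944006v1, 2014. Revised version in Appl. Comput. Harmon. Anal., 41 (2016). Statement numbers refer to v1.

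[9] C. Soussen, J. Idier, J. Duan and D. Brie, *Homotopy based algorithms for $\ell_0$-regularized least-squares*, arXiv:1406.4802.

[10] G. Zhang, *Sharp logarithmic-product bounds for list replicability of sign matrices*, arXiv:2611.10408.
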